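# Flapping flight in a Navier–Stokes fluid with long, very thin wings: Trim and trajectory tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper proves that a body of arbitrary weight can fly in the three-dimensional incompressible Navier–Stokes equations by moving rigid wings, provided that the wings are sufficiently long and exponentially thin. Each of the two wings is a finite array of straight no-slip bristles, turned about a ball joint by links that do not interact with the fluid. No aerodynamic force law is assumed. We attach an explicit lift tensor to each wing. If one of these tensors is nonzero, then hovering, straight flight and steady turns, at any attitude and speed, are realised by periodic strokes and time-periodic weak solutions. Under the same condition, a feedback that reads the pose once per wingbeat makes every weak solution follow a given $C^2$ manoeuvre in $SE(3)$, to given accuracy, on a finite time interval. The wing length required depends on the task. If both tensors vanish, a heavy vehicle cannot hover with strokes in the same scaling.

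## I. INTRODUCTION

A flapping vehicle has to obtain both lift and steering from periodic changes of shape. Kadam, Gajbhiye and Banavar [1] modelled it as a torso moving on $SE(3)$ with two rigid wings on ball joints, and derived its reduced equations with gravity as an advected vector. They left the aerodynamic forces unspecified. They proposed a controllability analysis to decide which manoeuvres are feasible, and pointed out the planar symmetry of the problem. In flight dynamics such questions are usually studied after postulating an approximate force law [2], [3]. Here we study them with the forces that the Navier–Stokes equations produce.

The geometric theory of locomotion explains net motion by the curvature of a connection on shape space [4], [5]. It gives tracking theorems for swimmers in potential flow [6] and in Stokes flow [7], where the dynamics is finite dimensional and no weight has to be carried. For the Navier–Stokes equations there is a theory of steady propulsion by boundary velocities [8], and there are weak solutions for deforming bodies [9]. The closest work is that of Galdi, Muha and Radošević [10]. They prove net motion by periodic deformation, for small amplitudes, for a body that is prevented from rotating, and without external forces. We know of no earlier theorem in which wing motion supports a weight in a Navier–Stokes fluid.

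We prove such a theorem with no smallness condition on the weight or on the Reynolds number of the torso, and with all six degrees of freedom free. The price is paid in the wings. They consist of bristles that are long compared with the torso and exponentially thin, they beat very fast, and their links are immaterial. In this regime a single tensor decides whether hovering is possible (Theorems 1 and 2). When it is nonzero, every trim condition is realised by a periodic weak solution (Theorem 1), and every finite-time $C^2$ manoeuvre can be tracked approximately (Theorem 3). The curvature of a one-form on shape space is again responsible, but it now yields a mean force and torque instead of a displacement. The mechanism is drag based, as in the smallest insects, some of which have bristled wings [11], [12].

Several tools come from earlier work. The drag law of a thin filament goes back to resistive force theory [13], and Höfer, Prange and Sueur justified it for rigid filaments in steady Stokes flow [14]. Logarithmic correctors are standard in homogenization [15]. We also use Kato's boundary corrector [16], [17], the Leray–Hopf extension [18], the Galerkin approach to periodic exterior flows [19], and an error potential as in geometric tracking control [20]. The new step is Proposition 1. It shows, uniformly over all weak solutions, that the beating wings enter the energy and momentum balances of the torso as an applied wrench, up to small errors.

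Section II sets up the model. Section III computes the wrench of a stroke and proves the averaged balance laws. Section IV contains the three theorems, and Section V discusses their limits. The longer computations are in the Appendix.

## II. FLAPPING WINGED VEHICLE

### A. Description

The fluid fills the space outside the vehicle and is at rest at infinity. It has density $1$ and viscosity $\nu>0$. Gravity is $-ge_3$.

The torso $B$ is the closure of a bounded smooth domain with connected complement. Its density lies between two positive constants. As in [1], both wings are hinged at its centre of mass, which is the origin of the torso frame.

The skeleton $\Sigma_i$ of wing $i\in\{1,2\}$ is a finite nonempty union of closed segments. All segments are pairwise disjoint and avoid the origin. The wing is
$$W_i=\{y:\operatorname{dist}(y,L\Sigma_i)\le a\},$$
with a fixed positive density. Its components are called *bristles*; one per wing is allowed. The links joining them to the hinge have no mass and no drag. The inputs are the joint rotations, and the joint torques are the corresponding reactions.

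We write $a=\Lambda^{-6}e^{-\Lambda}$ and call the wings *slender* if
$$L^M\le\Lambda\le e^{\sqrt L},\tag{1}$$
where $M$ is an absolute constant fixed in Section III-C. The wingbeat period is
$$\tau=2\pi\nu L^2/\Lambda.\tag{2}$$

### B. Configuration space

The configuration space is $SE(3)\times\mathcal U$. The joint range $\mathcal U$ is a compact neighbourhood of the identity in $SO(3)\times SO(3)$ on which the rotated segments stay disjoint. It may be arbitrarily small.

| Symbol | Meaning |
|---|---|
| $\gamma=(R,x)$ | Pose of the torso, as a $4\times4$ matrix |
| $\Gamma=R^Te_3$ | Advected vertical |
| $\xi=(V,\Omega)$ | Body velocity, identified with an element of $\mathfrak{se}(3)$ and with the rigid field $V+\Omega\times y$ |
| $A=(A_1,A_2)$ | Shape, with $\dot A_i=\widehat\omega_iA_i$ |
| $S(A)$ | The solid $B\cup A_1W_1\cup A_2W_2$ |
| $\rho,\ u$ | Density and absolute velocity of fluid and solids, in the torso frame |
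| $\mathcal G(\Gamma)$ | Weight minus buoyancy of the torso: $\mathcal G(\Gamma)\cdot\xi=-g\int_B(\rho-1)\Gamma\cdot\xi\,dy$ |

A *wrench* is a pair (force, torque) in $\mathbb R^6$. A *stroke* is a $C^2$ loop $c:[0,1]\to\mathcal U$ that starts and ends at rest at the identity. Its *size* is its $C^2$ norm. Wing motions are successions of strokes:
$$A(t)=c_n(t/\tau-n),\qquad n\tau\le t\le(n+1)\tau .$$

### C. Equations of motion

The pose obeys $\dot\gamma=\gamma\xi$. Put
$$\mathcal Df=\partial_tf+(u-\xi)\cdot\nabla f+\Omega\times f .$$
In the fluid,
$$\mathcal Du=\nu\Delta u-\nabla p-g\Gamma,\qquad\operatorname{div}u=0.\tag{3}$$
The velocity has no jump across solid boundaries. It equals $\xi$ on $B$ and $\xi+\omega_i\times y$ on wing $i$. The total linear and angular momentum of the vehicle obey Newton's laws under gravity and the fluid stress.

We use the usual weak form of this system. Unlabelled integrals are over $\mathbb R^3$, and $\|\cdot\|$ is the $L^2$ norm. Let $\mathcal V(A)$ consist of the solenoidal fields $f\in L^6$ with $\nabla f\in L^2$ that agree on $S(A)$ with a single rigid field $\xi_f$. By Sobolev's inequality,
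$$|\xi_f|+\|f\|_6\le C\|\nabla f\|.\tag{4}$$

A *test field* is a continuous, piecewise $C^1$ curve $f(t)$ of smooth solenoidal fields supported in a fixed ball, which agrees with one rigid field $\xi_f(t)$ within a fixed distance of $S(A(t))$. A *lifting* $z$ is defined in the same way, except that it equals $\xi_z+\omega_i\times y$ near wing $i$. Since $\rho$ is transported by $u-\xi$, such fields satisfy
$$\frac d{dt}\int\rho f\cdot f'=\int\rho\,(\mathcal Df\cdot f'+f\cdot\mathcal Df').\tag{5}$$

Choose a lifting, and put $v=u-z$ and $\mathcal E=\frac12\int\rho|v|^2$. Joint torques do no work on test fields. The principle of virtual work and the energy inequality therefore read
$$\frac d{dt}\int\rho v\cdot f=\int\rho v\cdot\mathcal Df-\nu\int\nabla v:\nabla f+\mathcal R(f),\tag{6}$$
$$\dot{\mathcal E}+\nu\|\nabla v\|^2\le\mathcal R(v),\tag{7}$$
where
$$\mathcal R(f)=-\nu\int\nabla z:\nabla f-\int\rho f\cdot\mathcal Dz-g\int(\rho-1)\Gamma\cdot f .$$

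In both definitions below, $v(t)\in\mathcal V(A(t))$ for almost every $t$, $\|\nabla v\|$ is locally square integrable in time, $\xi=\xi_v+\xi_z$, and $\dot\gamma=\gamma\xi$.

- A *weak solution on $[0,T]$* has $\mathcal E\in L^\infty$ and satisfies (6), for all test fields, and (7), both integrated from $0$ to almost every $t$. Its initial velocity $u_0$ is taken in the $L^2$ closure of the test fields at the rest shape. For example, $u_0=0$ is allowed.
- A *periodic weak solution* has $\tau$-periodic $A$, $u$ and $\Gamma$. With a periodic lifting, it satisfies (6) in distributions, and (7) integrated over a period with the term $\dot{\mathcal E}$ omitted. As is usual for periodic exterior flows [19], the total kinetic energy need not be finite.

Neither notion depends on the lifting. Two liftings differ by a test field $f$, and adding (6) and half of (5), with $f'=f$, to (7) gives (7) for $v+f$.

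## III. STROKES, CURVATURE AND AVERAGED BALANCE LAWS

### A. The wrench of a stroke

Let $b$ denote the unit direction of a bristle. Define a wrench $\lambda(t)$ by integrating over the current axes of the bristles:
$$\lambda\cdot\zeta=-\frac{2\pi\nu}{\Lambda}\sum_i\int_{A_iL\Sigma_i}\zeta(y)\cdot(2\,\mathrm{Id}-b\otimes b)(\omega_i\times y)\,ds\tag{8}$$
for all rigid fields $\zeta$. At this point (8) is only a definition.

Introduce the matrices
$$K_iX=\int_{\Sigma_i}(2\,\mathrm{Id}-b\otimes b)(X\times y)\,ds,\qquad D_iX=\int_{\Sigma_i}y\times(2\,\mathrm{Id}-b\otimes b)(X\times y)\,ds,$$
and the $\mathbb R^6$-valued one-form
$$\alpha=-\sum_i(A_iK_i\varpi_i,\ A_iD_i\varpi_i),\qquad\widehat\varpi_i=A_i^{-1}dA_i .$$
By (2), $\lambda=\operatorname{diag}(\mathrm{Id},L\,\mathrm{Id})\,\alpha(c')$ during a stroke $c$. Its mean over the beat is
$$\bar\lambda=\operatorname{diag}(\mathrm{Id},L\,\mathrm{Id})\oint_c\alpha.\tag{9}$$

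Suppose that segment $j$ of $\Sigma_i$ has length $\ell_j$ and direction $b_j$, and passes through $y_j$. The *lift tensor* of the wing is
$$Q_i=\sum_j\ell_j\big(b_j\otimes(y_j\times b_j)+(y_j\times b_j)\otimes b_j\big).\tag{10}$$
For a single bristle, $Q_i\ne0$ exactly when its line misses the hinge.

**Lemma 1.** (i) If $Q_1=Q_2=0$, the force part of $\bar\lambda$ vanishes for every stroke.

(ii) Suppose $Q_1\neq0$ or $Q_2\ne0$. For each $\lambda_*$ there is $\Theta$, independent of $L\ge1$, such that every wrench of norm at most $\lambda_*$ is the mean wrench of a stroke of size at most $\Theta$. The stroke can be chosen to depend continuously, in $C^2$, on the wrench.

*Proof.* Drop the index $i$. We have
$$KX=2X\times\int_\Sigma y\,ds-\sum_j\ell_j\,b_j\,\big((y_j\times b_j)\cdot X\big).$$
Hence $\operatorname{tr}K=0$ and $K+K^T=-Q$. If $Q=0$, then $KX=X\times y_*$ for some vector $y_*$, and $AK\varpi=d(Ay_*)$ is exact. This proves (i).

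For (ii) we move only a wing with $Q\ne0$. Every matrix $Z$ satisfies
$$ZX\times Y+X\times ZY=(\operatorname{tr}Z\,\mathrm{Id}-Z^T)(X\times Y).$$
Cartan's formula on left-invariant fields $X,Y$ then gives
$$d\alpha(X,Y)=-\big(AQ(X\times Y),\ A\widetilde D(X\times Y)\big),\qquad\widetilde D=\operatorname{tr}D\,\mathrm{Id}-2D.\tag{11}$$
Here we used that $D$ is symmetric. Since $\operatorname{tr}\widetilde D=\operatorname{tr}D>0$ and $\operatorname{tr}Q=0$, the matrices $Q$ and $\widetilde D$ are linearly independent.

Suppose $(p,q)\in\mathbb R^6$ annihilates (11) for all $X,Y$ and all $A$ in an open set. Then $p^TAQ+q^TA\widetilde D=0$ on $SO(3)$, by analyticity. This holds for every matrix $A$, since rotations span all matrices. Thus $p_lQ+q_l\widetilde D=0$ for each component $l$, and $p=q=0$.

We can therefore choose six triples $(A^l,X^l,Y^l)$, with $A^l$ near the identity, at which the values of (11) form a basis. Take a smooth stroke $c_*$ in the interior of the joint range, constant near its ends, that passes through each $A^l$ with body velocity $X^l$. Perturb it to
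$$c_*\exp\Big(\sum_lp_l\phi_l\widehat Y^l\Big),$$
where $\phi_l$ is a bump of unit mass concentrated near the time of passage. At $p=0$, the derivative of $\oint\alpha$ with respect to $p_l$ is $\int d\alpha(\phi_lY^l,c_*')$. For narrow bumps these six vectors are independent.

Follow the perturbed loop by $c_*$ reversed. By the inverse function theorem, the integrals of $\alpha$ over the resulting loops cover a ball around $0$, with a smooth inverse. Repeating the loop a fixed number of times within one beat enlarges the ball to radius $\lambda_*$. Now use (9) and $L\ge1$. ∎

### B. Auxiliary fields

Put $r_0=\Lambda^{-6}$, so that $\Lambda=\log(r_0/a)$. The *tube* of a bristle is the cylinder of radius $r_0$ about its axis, prolonged by $2r_0$ at each end. Let $r$ be the distance to the axis, and let $|Y|_*$ be the $C^2$ norm on the tube. For large $L$ the tubes are disjoint and lie at distance of order $L$ from the torso.

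**Lemma 2.** For each bristle of a slender wing with $L$ large, there is a linear operator $\mathcal L$, fixed in the wing frame, with the following properties. It sends a smooth solenoidal field $Y$ on the tube to a smooth solenoidal field that is supported in the tube and equals $Y$ near the bristle, and
$$|\mathcal LY|\le C|Y|_*,\qquad|\nabla\mathcal LY|\le\frac{C|Y|_*}{\Lambda\max(r,a)},\qquad\|\nabla\mathcal LY\|\le C|Y|_*\sqrt{L/\Lambda}.\tag{12}$$
If $U$ is rigid and $f\in\mathcal V(A)$, then
$$\Big|\int\nabla\mathcal LU:\nabla f-\frac{2\pi}\Lambda\int_{\rm axis}\xi_f\cdot(2\,\mathrm{Id}-b\otimes b)U\,ds\Big|\le C\,\frac{|U|_*}{\Lambda}\sqrt{L\log\Lambda}\;\|\nabla f\|.\tag{13}$$

The proof is in Appendix A. Next let $\rho_0$ be the density without the wings, and let $\mathbb I$ be the inertia matrix of the torso including its added mass. This matrix is symmetric and positive definite.

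**Lemma 3.** For small $h>0$ there is a linear map $P\mapsto\Phi_h[P]$ from $\mathbb R^6$ to smooth solenoidal fields supported in $|y|\le2/h$. The field $\Phi_h[P]$ equals $\mathbb I^{-1}P$ near $B$, has $C^l$ norm at most $C_lh^{-l}|P|$, and satisfies
$$\Big|\int\rho_0\,f\cdot\Phi_h[P]-P\cdot\xi_f\Big|\le Ch^{1/2}|P|\,\|\nabla f\|,\qquad f\in\mathcal V(A).\tag{14}$$

The proof is in Appendix B.

Finally we recall the Leray–Hopf extension [18, Section III.6]. For each $\epsilon>0$ there is a smooth cut-off, with values in $[0,1]$, that equals $1$ near $B$, is supported within distance $\epsilon$ of $B$, and has gradient at most $C\epsilon/\operatorname{dist}(y,B)$. Let $H[\zeta]$ be the curl of this cut-off times a polynomial vector potential of the rigid field $\zeta$, chosen linearly in $\zeta$. Then $H[\zeta]=\zeta$ near $B$. Given $N$, Hardy's inequality and (4) allow us to fix $\epsilon$ so that
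$$\big\|\,|H[\zeta]|\,(f-\xi_f)\big\|\le\tfrac\nu8\|\nabla f\|\qquad\text{for }|\zeta|\le N,\ f\in\mathcal V(A).\tag{15}$$

### C. Averaged balance laws

Fix a reference velocity $\xi_d(t)$ of class $C^1$, with
$$\beta(t):=|\xi_d|+|\dot\xi_d|\le N,$$
and consider strokes of size at most $\Theta$.

Constants $C$ may depend on $N$, the torso, the fluid, the skeletons, the wing density and $\mathcal U$. They do not depend on $\Theta$, $L$ or $a$. Constants implied by $O(\cdot)$, and the meaning of "$L$ large", may also depend on $\Theta$ and on other parameters fixed before $L$.

A quantity is *negligible* if it is $O(L^c\Lambda^{-1/2})$ with an absolute exponent $c$. Only finitely many such bounds occur below. We fix $M$ in (1) so that all of them are $O(L^{-1})$. Put $\delta=L^{-1/5}$.

On each beat define $P$ by $\dot P=\lambda-\bar\lambda$, starting from $0$. Then $P$ vanishes at the end of the beat and $\dot P=O(L)$. In particular $P=O(L\tau)$ is negligible. With $h=L^{-4}$ we use the lifting
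$$z=H[\xi_d]+\Phi_h[P]+z',\qquad z'=\sum_j\mathcal L_j\big[\omega_{i(j)}\times y+\xi_d+\mathbb I^{-1}P-\Phi_h[P]\big],\tag{16}$$
where bristle $j$ belongs to wing $i(j)$. Thus
$$\xi-\xi_d=\xi_v+\mathbb I^{-1}P.\tag{17}$$
For a small $h_0$ independent of $L$ and $\Theta$, to be chosen below, define test fields $f_\zeta$ and a vector $m(t)\in\mathbb R^6$ by
$$f_\zeta=\Phi_{h_0}[\zeta]+\sum_j\mathcal L_j[\mathbb I^{-1}\zeta],\qquad m\cdot\zeta=\int\rho\,v\cdot f_\zeta.\tag{18}$$

**Proposition 1.** There are $C_0$, $h_0$ and $\epsilon_0$, independent of $\Theta$ and with $16C_0N\epsilon_0^2\le\nu$, such that the following holds for slender wings with $L$ large. Whenever $v$ satisfies (7), and (6) for the fields $f_\zeta$,
$$\dot{\mathcal E}+\tfrac\nu2\|\nabla v\|^2\le(\bar\lambda+\mathcal G(\Gamma))\cdot\xi_v+C_0\beta\,(1+|\xi_v|^2)+\delta^2,\tag{19}$$
$$|\mathbb I\dot m-\bar\lambda-\mathcal G(\Gamma)|\le C\big(\beta+\delta+\|\nabla v\|+\|\nabla v\|^2\big),\tag{20}$$
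$$|m-\xi_v|\le\epsilon_0\|\nabla v\|,\qquad|m|\le C\mathcal E^{1/2}.\tag{21}$$
Inequality (19) holds in the same integrated sense as (7).

*Proof.* Write $H=H[\xi_d]$, $\Phi=\Phi_h[P]$ and
$$\mathcal R_H(f)=-\nu\int\nabla H:\nabla f-\int\rho f\cdot\mathcal DH .$$
We first show that, for $f\in\mathcal V(A)$,
$$\mathcal R(f)=(\bar\lambda+\mathcal G(\Gamma))\cdot\xi_f+\mathcal R_H(f)+O(L^{-1/4})(1+\|\nabla v\|)\|\nabla f\|.\tag{22}$$

*Viscous terms.* We have $|\omega_i\times y|_*=O(L/\tau)=O(\Lambda/L)$. By (13) and (8), the fields $\mathcal L_j[\omega_i\times y]$ contribute $\lambda\cdot\xi_f$ to $-\nu\int\nabla z:\nabla f$. By (1), the error is
$$O\big(\sqrt{(\log\Lambda)/L}\big)\|\nabla f\|=O(L^{-1/4})\|\nabla f\| .$$
The gradients of $\Phi$ and of the rest of $z'$ are negligible in $L^2$, by Lemma 3 and (12).

*Inertia of $z'$.* In the wing frame, the argument of $\mathcal L_j$ in (16) has norm $O(L^c\Lambda)$ and time derivative $O(L^c\Lambda^2)$. The tube has linear and angular speed $O(\Lambda)$. Hence (12) gives
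$$|z'|=O(L^c\Lambda),\qquad|\nabla z'|=O(L^c/r),\qquad|\partial_tz'|=O(L^c\Lambda^2/r).$$
Integrating over the tubes,
$$\|z'\|_6=O(L^c\Lambda r_0^{1/3}),\quad\|\nabla z'\|_{3/2}=O(L^cr_0^{1/3}),\quad\|\partial_tz'\|_{6/5}=O(L^c\Lambda^2r_0^{2/3}).$$
All three are negligible.

*Convective terms.* On the ball $|y|\le2L^4$, the $L^6$ norm of $u-\xi$ is $O(L^c)(1+\|\nabla v\|)$, and so is $|\Omega|$. For a field $w$ supported in this ball, the inequalities of Hölder and Poincaré give
$$\Big|\int\rho f\cdot\big((u-\xi)\cdot\nabla w+\Omega\times w\big)\Big|\le O(L^c)\|\nabla w\|_{3/2}\,(1+\|\nabla v\|)\|\nabla f\|.\tag{23}$$
The prefactor is negligible for $w=z'$ and for $w=\Phi$.

*Inertia of $\Phi$, and gravity.* The wings have volume $O(La^2)$, so replacing $\rho$ by $\rho_0$ in these two terms costs a negligible multiple of $\|\nabla f\|$. Gravity then contributes $\mathcal G(\Gamma)\cdot\xi_f$. By (14),
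$$-\int\rho_0f\cdot\partial_t\Phi=-(\lambda-\bar\lambda)\cdot\xi_f+O(L^{-1})\|\nabla f\|.$$
This cancels the oscillating part of $\lambda$ and proves (22).

On any fixed ball, $z-H$ is negligible. Therefore
$$|\mathcal R_H(f)|\le C\beta(1+\|\nabla v\|)\|\nabla f\|.\tag{24}$$
For $f=v$ we can do better. Since $v-\xi_v$ vanishes on the solids, (15) gives
$$-\int\rho v\cdot\big((v-\xi_v)\cdot\nabla H\big)=\int H\cdot\big((v-\xi_v)\cdot\nabla v\big)\le\tfrac\nu8\|\nabla v\|^2 .$$
The other terms of $\mathcal R_H(v)$ are at most $C\beta(1+|\xi_v|)\|\nabla v\|$. Now (7), (22) and Young's inequality give (19), because $O(L^{-1/2})\le\delta^2$ for large $L$.

This fixes $C_0$, and we choose $\epsilon_0$ accordingly. The tube part of $f_\zeta$ is negligible in $L^{6/5}$ and in $L^2$. So (14) gives (21) once $h_0$ is small enough.

Finally take $f=f_\zeta$ in (6), with $|\zeta|=1$. By (12), $\|\nabla f_\zeta\|\le C$. The tube part of $f_\zeta$ obeys the bounds found for $z'$, and the other part is a fixed smooth field. Hence
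$$\Big|\int\rho v\cdot\mathcal Df_\zeta\Big|\le C(1+\|\nabla v\|)\|\nabla v\| .$$
Since $\xi_{f_\zeta}=\mathbb I^{-1}\zeta$, (22) and (24) give (20). ∎

*Remark.* Appendix C constructs Galerkin approximations that satisfy (7) with equality and (6) for all $f_\zeta$. Proposition 1 applies to them uniformly in their dimension.

## IV. TRIMMED FLIGHT AND TRAJECTORY TRACKING

### A. Trimmed flight

Gravity leaves the equations invariant under translations and under rotations about the vertical. The orbits of one-parameter subgroups of this symmetry group are
$$\gamma_d(t)=\gamma_0\exp(t\xi_d),\qquad\Omega_d\times\Gamma_0=0,\tag{25}$$
where $\Gamma_0$ is the advected vertical at $\gamma_0$. These *trim conditions* are hovering, straight flight in any direction, and level or helical turns, each at an arbitrary attitude.

**Theorem 1.** Suppose $Q_1\ne0$ or $Q_2\ne0$, and let $\gamma_d$ be a trim condition. There are $L_0$ and $\Theta$ such that, for all slender wings with $L\ge L_0$, the repetition of some stroke of size at most $\Theta$ admits a periodic weak solution with
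$$\gamma(n\tau)=\gamma_d(n\tau)\quad(n\in\mathbb Z),\qquad\sup_{t\in\mathbb R}|\gamma_d(t)^{-1}\gamma(t)-\mathrm{Id}|\le C\tau .$$

*Proof. Step 1: one beat.* Consider a motion on $[0,\tau]$ with $\gamma(0)=\gamma_0$ and constant reference velocity $\xi_d$. Put
$$\mu=\bar\lambda+\mathcal G(\Gamma_0),\qquad J=\int_0^\tau\|\nabla v\|^2dt,\qquad q(t)=\gamma_0^{-1}\gamma(t)\exp(-t\xi_d).$$
Let $d\in\mathbb R^6$ be the orthogonal projection of $q(\tau)-\mathrm{Id}$ onto $\mathfrak{se}(3)$.

By (4) and (17), both $|\gamma_0^{-1}\gamma-\mathrm{Id}|$ and $|\Gamma-\Gamma_0|$ are at most $C(\tau+\sqrt{\tau J})$. Since $\dot q=\gamma_0^{-1}\gamma\,(\xi-\xi_d)\exp(-t\xi_d)$, it follows that
$$d=\int_0^\tau\xi_v\,dt+O\big(L\tau(\tau+J)\big).\tag{26}$$
Also $\mu=O(L)$ by (9). Integrating (19) and (20), and absorbing negligible multiples of $\tau+J$, we obtain
$$\mathcal E(\tau)-\mathcal E(0)+\tfrac\nu4J\le\mu\cdot d+C_0\beta\Big(\tau+\int_0^\tau|\xi_v|^2dt\Big)+2\delta^2\tau,\tag{27}$$
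$$|\mathbb I(m(t)-m(0))-t\mu|\le C\big((\beta+\delta)\tau+\sqrt{\tau J}+J\big),\qquad0\le t\le\tau.\tag{28}$$

*Step 2: a finite-dimensional problem.* Shrink $\mathcal U$ as in Appendix C and fix a Galerkin dimension. Let $s\in[0,1]$ and $|\mu|\le\mu_*$, with $\mu_*>1$ to be chosen. Use the reference velocity $s\xi_d$, and the stroke of Lemma 1 with mean wrench $\mu-\mathcal G(\Gamma_0)$. Solve the Galerkin system from $v(0)=v_0$ and $\gamma(0)=\gamma_0$.

We seek a zero, for $s=1$, of the continuous map
$$F_s(v_0,\mu)=(v_0-v(\tau),\ d)\quad\text{in}\quad\mathcal O_s=\{|\mu|<\mu_*,\ J<1\}.$$
These sets are bounded uniformly in $s$. Indeed, in finite dimension $J\le1$ bounds $\mathcal E$ at some time, and $|\dot{\mathcal E}|$ is bounded by a multiple of $1+\mathcal E$.

Consider a zero of $F_s$ with $|\mu|\le\mu_*$ and $J\le1$. Then $\mathcal E$ and $m$ take the same values at $0$ and $\tau$. So (28) gives
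$$\tau|\mu|\le C(\tau+J),\qquad|m(t)-m(0)|\le C(\tau+J).$$
By (21),
$$\int_0^\tau|\xi_v-m(0)|^2dt\le2\epsilon_0^2J+C\tau(\tau+J)^2 .$$
The left side can only decrease if $m(0)$ is replaced by the mean of $\xi_v$. That mean is $O(L(\tau+J))$, by (26) and $d=0$. Hence
$$\int_0^\tau|\xi_v|^2dt\le2\epsilon_0^2J+O(L^2\tau)(\tau+J).$$
Insert this in (27) and use $16C_0N\epsilon_0^2\le\nu$. For large $L$ we get
$$J\le C\tau,\qquad|\mu|\le C_1,\tag{29}$$
with constants independent of $\mu_*$ and of the dimension. Take $\mu_*=C_1+2$; this fixes $\Theta$. No zero lies on the boundary, so the Brouwer degree of $F_s$ on $\mathcal O_s$ does not depend on $s$.

*Step 3: the degree at $s=0$.* Now $\beta=0$. Consider the homotopy
$$\big(v_0-\sigma v(\tau),\ \sigma d+(1-\sigma)\mu\big),\qquad0\le\sigma\le1 .$$
At a zero, $\mathcal E(0)=\sigma^2\mathcal E(\tau)$ and $\mu\cdot d\le-(1-\sigma)|\mu|^2$. So (27) gives
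$$(1-\sigma)\mathcal E(\tau)+(1-\sigma)|\mu|^2+\tfrac\nu4J\le2\delta^2\tau .$$
In particular $J<1$.

Suppose $|\mu|\ge1$. Then $1-\sigma\le2\delta^2\tau$, and (21) gives
$$|m(\tau)-m(0)|=(1-\sigma)|m(\tau)|\le C\sqrt{1-\sigma}\,\sqrt{(1-\sigma)\mathcal E(\tau)}\le C\delta^2\tau .$$
By (28), $|\mu|\le C\delta$, which is a contradiction for large $L$. Thus all zeros lie in $\mathcal O_0$. At $\sigma=0$ the map is the identity, so the degree is $1$.

*Step 4: the limit.* It follows that $F_1$ has a zero in every dimension. By (29), $q(\tau)$ is close to the identity, so $d=0$ forces $q(\tau)=\mathrm{Id}$. Hence $\gamma(\tau)=\gamma_d(\tau)$, and $\Gamma(\tau)=\Gamma_0$ by (25).

Extend $A$ and $u$ periodically, and put $\gamma(t+\tau)=\gamma_d(\tau)\gamma_0^{-1}\gamma(t)$. Let the dimension tend to infinity along a subsequence on which $\mu$ converges. By (29) and Appendix C, a further subsequence converges to a periodic weak solution with the same poses at the times $n\tau$. Finally, $\gamma_d^{-1}\gamma$ is periodic and $\int_0^\tau|\xi|\,dt\le C\tau$, which gives the last bound. ∎

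The condition on the lift tensors cannot be dropped.

**Theorem 2.** Suppose $Q_1=Q_2=0$ and $g\int_B(\rho-1)\,dy\neq0$. For every $\Theta$ there is $L_0$ such that, for slender wings with $L\ge L_0$, no stroke of size at most $\Theta$ admits a periodic weak solution with $\gamma(\tau)=\gamma(0)$.

*Proof.* Apply Step 1 above to such a solution, with $\xi_d=0$. Then $d=0$ and $\beta=0$, the energy terms in (27) are absent, and $m(\tau)=m(0)$. So (27) gives $J\le C\delta^2\tau$, and (28) gives
$$|\bar\lambda+\mathcal G(\Gamma_0)|\le C\delta .$$
The force part of $\bar\lambda$ is zero by Lemma 1(i). The force part of $\mathcal G(\Gamma_0)$ has the fixed norm $|g\int_B(\rho-1)\,dy|>0$. This is impossible for large $L$. ∎

### B. Trajectory tracking

The next result covers unsteady manoeuvres. It holds for all weak solutions, so it needs no uniqueness or regularity of the wake.

**Theorem 3.** Suppose $Q_1\ne0$ or $Q_2\neq0$. Let $\gamma_d\in C^2([0,T],SE(3))$ and $\epsilon,E_0>0$. There is $L_0$ such that, for all slender wings with $L\ge L_0$, there is a feedback that selects stroke $n$ from $n$ and $\gamma(n\tau)$ alone and has the following property. For $\gamma(0)=\gamma_d(0)$ and any initial velocity with $\|u_0\|\le E_0$, the closed loop has a weak solution on $[0,T]$, and every weak solution satisfies
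$$\sup_{0\le t\le T}|\gamma(t)-\gamma_d(t)|\le\epsilon .$$

*Proof.* We make the wings act as a stiff spring between $\gamma$ and $\gamma_d$. Put $\xi_d=\gamma_d^{-1}\dot\gamma_d$. Let $\phi$ be smooth and nondecreasing, with $\phi(x)=x$ on $[0,1]$ and $\phi$ constant on $[2,\infty)$. Using the Frobenius norm, set
$$\psi=\phi\big(|\gamma\gamma_d^{-1}-\mathrm{Id}|^2\big).$$
The derivative of $\gamma\gamma_d^{-1}$ is $\gamma(\xi-\xi_d)\gamma_d^{-1}$. Hence
$$\dot\psi=\kappa(t,\gamma)\cdot(\xi-\xi_d),$$
where $\kappa$ is $C^1$ and compactly supported on $[0,T]\times SE(3)$.

For a gain $k$ to be chosen, use on beat $n$ the stroke of Lemma 1 with mean wrench
$$\bar\lambda=-\mathcal G(\Gamma(n\tau))-k\,\kappa(n\tau,\gamma(n\tau)).\tag{30}$$
These wrenches are bounded, so $\Theta$ depends on $k$ but not on $L$. During the beat,
$$\bar\lambda+\mathcal G(\Gamma(t))=-k\,\kappa(t,\gamma(t))+O\Big(\tau+\int_{n\tau}^t|\xi_v|\,dt'\Big).$$
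Multiply by $\xi_v$, use (17), and apply the Cauchy–Schwarz inequality on each beat. Since $\psi(0)=0$,
$$\int_0^t(\bar\lambda+\mathcal G(\Gamma))\cdot\xi_v\,dt'\le-k\psi(t)+O(L\tau)\int_0^t(1+|\xi_v|^2)\,dt' .$$

We also have $|\xi_v|^2\le C\mathcal E$ and $\mathcal E(0)\le C(1+E_0^2)$. For $L$ large, depending on $k$, (19) therefore gives
$$\mathcal E(t)+k\psi(t)+\frac\nu2\int_0^t\|\nabla v\|^2dt'\le C(1+E_0^2)+C\int_0^t(1+\mathcal E)\,dt'$$
for almost every $t$, with $C$ independent of $k$. By Gronwall's lemma the left side is at most a constant $C_2$ independent of $k$. Since $\psi$ is continuous, $\psi\le C_2/k$ at all times. Choosing $k$ large, and then $L_0$, gives the stated accuracy.

The same bound holds for the Galerkin approximations of the closed loop. Along a subsequence their finitely many mean wrenches converge, and Appendix C gives a weak solution. The poses converge uniformly, so the limit obeys (30). ∎

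*Remark.* The wings do not act as a parachute. Their translational drag coefficient in (13) is $O(L/\Lambda)$, which tends to zero. The weight is carried by the stroke, through the curvature (11).

## V. CONCLUSIONS AND FUTURE WORK

For slender bristled wings, the feasibility question raised in [1] has an answer in the full fluid equations. If a lift tensor (10) is nonzero, sufficiently long wings achieve any given trim condition and track any given finite-time $C^2$ manoeuvre approximately. This holds for every torso, weight, viscosity and joint range, and it is enough to move one wing. If both tensors vanish, a heavy vehicle cannot hover in this scaling.

The dimensions in (1) are far from those of any practical vehicle, and we give no bound on the joint torques. Theorem 1 asserts existence, not stability. Theorem 2 concerns only strokes of bounded size at the period (2), and does not exclude lift from other mechanisms at other speeds. It remains open whether the feedback (30) holds a hover for all time. The main open problem is to treat membrane wings of fixed dimensions carrying a large weight, where lift comes from separated flow.

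## APPENDIX

### A. Proof of Lemma 2

Use coordinates $(y',s)\in\mathbb R^2\times\mathbb R$ in which the axis is $0\le s\le L\ell$, $y'=0$. Let $(r,\theta)$ be polar coordinates for $y'$. The homotopy formula for the retraction onto the axis gives the vector potential
$$\Psi(y',s)=\int_0^1\operatorname{diag}(\sigma,\sigma,1)\,\big[Y(\sigma y',s)\times(y',0)\big]\,d\sigma,\qquad\operatorname{curl}\Psi=Y .$$
It satisfies $|\Psi|\le Cr|Y|_*$ and $|\nabla\Psi|+|\nabla^2\Psi|\le C|Y|_*$.

Choose a smooth nonincreasing $\chi(r)$, equal to $1$ for $r\le ea$ and to $0$ for $r\ge r_0$, with
$$\chi'=-\frac1{\Lambda r}\quad\text{on }[e^2a,\,r_0/e],\qquad r|\chi'|+r^2|\chi''|\le\frac C\Lambda .$$
This is possible because the middle range accounts for a drop of $1-3/\Lambda$. Note that $\chi/r_0\le C/(\Lambda\max(r,a))$.

Let $\eta(s)$ equal $1$ on $[-r_0,L\ell+r_0]$ and cut off over a further length $r_0$ at each end. Define
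$$\mathcal LY=\operatorname{curl}(\eta\chi\Psi).$$
The product rule gives the pointwise bounds in (12), and integration gives the third.

Now let $Y=U$ be rigid, with $|U|_*=1$. On the axis, $U=p(s)+u_\parallel b$, where $p\perp b$ and $u_\parallel$ is constant. Write $p_r=p\cdot e_r$ and $p_\theta=p\cdot e_\theta$. Then
$$\Psi=-rp_\theta\,b+\tfrac12u_\parallel r\,e_\theta+\Psi_1,$$
where $\Psi_1$ is a homogeneous quadratic polynomial in $y'$. Split $\mathcal LU=w^\perp+w^\parallel+w_1$ accordingly. Each part is solenoidal and obeys (12), and $|\nabla w_1|\le C$.

In the region $e^2a\le r\le r_0/e$, $0\le s\le L\ell$, we have
$$w^\perp=\chi p-\Lambda^{-1}p_\theta e_\theta,\qquad w^\parallel=\big(\chi-\tfrac1{2\Lambda}\big)u_\parallel b .$$
Up to bounded terms coming from $p'(s)$,
$$\nabla w^\perp+(\nabla w^\perp)^T=\frac{2p_r}{\Lambda r}(e_\theta\otimes e_\theta-e_r\otimes e_r).$$
Since $w^\perp$ is solenoidal, this symmetrized gradient may replace $\nabla w^\perp$ in the integral against $\nabla f$. Also $\operatorname{div}f=0$ gives $(e_\theta\otimes e_\theta):\nabla f=-\partial_rf_r-\partial_sf_s$.

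Let $\eta_1$ be a cut-off supported in $(0,L\ell)$ and equal to $1$ on $[r_0,L\ell-r_0]$, with $|\eta_1'|\le C/r_0$. Then, up to an error $C\Lambda^{-1}\sqrt L\,\|\nabla f\|$,
$$\int\nabla\mathcal LU:\nabla f=-\frac1\Lambda\int\eta_1\int_a^{r_0}\!\!\oint\big(4p_r\partial_rf_r+u_\parallel\partial_rf_s+2p_r\partial_sf_s\big)\,d\theta\,dr\,ds.\tag{31}$$
Indeed, the discarded gradients have squared $L^2$ norm at most $CL/\Lambda^2$ in the regions $r<e^2a$ and $r>r_0/e$, at most $Cr_0/\Lambda$ in the end zones, and at most $CLr_0^2$ for the bounded terms.

In the last term of (31), integrate by parts in $s$ and use
$$\Big|\oint e_rf_s\,d\theta\Big|\le r\oint|\nabla f|\,d\theta .$$
This bounds the term by
$$\frac C\Lambda\int_{\rm tube}|(\eta_1p)'|\,|\nabla f|\le\frac C\Lambda\|\nabla f\| .$$

Integrate the other two terms in $r$. At $r=a$ we have $f=\xi_f$, and the angular integral gives exactly
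$$\frac{2\pi}{\Lambda}\int\eta_1\,\xi_f\cdot(2p+u_\parallel b)\,ds .$$
Removing $\eta_1$ costs at most $CLr_0\Lambda^{-1}|\xi_f|$. This leaves the main term of (13).

It remains to bound the contribution from $r=r_0$. For $r_1\in[L,2L]$,
$$|f(r_0,\theta,s)|\le|f(r_1,\theta,s)|+\Big(\log\frac{2L}{r_0}\Big)^{1/2}\Big(\int_{r_0}^{2L}|\partial_rf|^2\,r\,dr\Big)^{1/2}.$$
Average over $r_1$ and integrate in $\theta$ and $s$. By Hölder's inequality and (4),
$$\int_0^{L\ell}\!\!\oint|f(r_0,\theta,s)|\,d\theta\,ds\le C\sqrt L\,\|f\|_6+C\sqrt{L\log\Lambda}\,\|\nabla f\|\le C\sqrt{L\log\Lambda}\,\|\nabla f\| .$$
This proves (13). ∎

### B. Proof of Lemma 3

For a rigid field $\zeta$, let $\varphi_\zeta$ be its Kirchhoff potential. It is harmonic outside $B$, vanishes at infinity, and has normal derivative $\zeta\cdot n$ on $\partial B$. Let $k_\zeta$ equal $\zeta$ in $B$ and $\nabla\varphi_\zeta$ outside. This field is solenoidal and decays like $|y|^{-3}$.

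The matrix $\mathbb I$ is the Gram matrix of the fields $k_\zeta$ in $L^2(\rho_0\,dy)$. Green's formula shows that $\int\rho_0f\cdot k_\zeta$ depends only on $\xi_f$, and gives
$$\int\rho_0f\cdot k_\zeta=\xi_f\cdot\mathbb I\zeta,\qquad f\in\mathcal V(A).\tag{32}$$

We smooth $k_\zeta$ with Kato's corrector [16], [17]. The exterior field $k_\zeta-\zeta$ is tangent to $\partial B$. The homotopy formula along normals therefore writes it, in an exterior collar, as $\operatorname{curl}\Xi$ with $\Xi$ smooth and zero on $\partial B$. For large $|y|$ we have $k_\zeta=\operatorname{curl}\Xi_\infty$, where
$$\Xi_\infty(y)=-\int_1^\infty k_\zeta(\sigma y)\times\sigma y\,d\sigma$$
decays like $|y|^{-2}$.

Let $\vartheta$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $\zeta=\mathbb I^{-1}P$, set $\Phi_h[P]=\zeta$ in $B$, and outside $B$ set
$$\Phi_h[P]=k_\zeta-\operatorname{curl}\big(\vartheta(\operatorname{dist}(y,B)/h)\,\Xi\big)-\operatorname{curl}\big((1-\vartheta(h|y|))\,\Xi_\infty\big).$$
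This field equals $\zeta$ near $B$ and has the stated support and derivative bounds.

The first correction is bounded by $C|P|$ on a set of volume $Ch$. The second is bounded by $C|P||y|^{-3}$ and is supported in $|y|\ge1/h$. Hence
$$\|\Phi_h[P]-k_\zeta\|_{6/5}\le Ch^{1/2}|P| .$$
Now (14) follows from (32) and (4). ∎

### C. Galerkin approximation and passage to the limit

In this appendix $L$ and $a$ are fixed, and constants may depend on them.

*Basis.* Choose disjoint neighbourhoods of the skeleton segments, away from the origin. Shrink $\mathcal U$ so that the rotations $\exp(\sigma\log A_i)$, $0\le\sigma\le1$, keep each segment in a compact part of its neighbourhood. This choice is independent of $L$.

In the dilated neighbourhoods, cut off vector potentials of the rigid fields $\log A_i$, take the curl, and let $X_A$ be the time-one flow. It preserves volume and depends smoothly on $A$. It equals $A_i$ near $W_i$, and is the identity near $B$ and near infinity.

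Let $f_1(A),\dots,f_6(A)$ be the fields (18) for a basis of $\mathbb R^6$. Their rigid parts form a basis. Choose a linearly independent sequence of smooth solenoidal fields, compactly supported outside the solid at the rest shape, whose span approximates every such field in $C^1$ with supports in a common compact set. Let $f_j(A)$, $j\ge7$, be their push-forwards by $X_A$.

Subtracting a combination of $f_1,\dots,f_6$ from a test field makes it vanish near the solid. Pulling back by $X_A$ then shows that it suffices to verify (6) for each $f_j(A(t))$.

*Approximate solutions.* For $n\ge6$, seek $v^n=\sum_{j\le n}x_j(t)f_j(A(t))$ satisfying (6) for $f_1,\dots,f_n$, together with $\dot\gamma=\gamma\xi$. By (5) this is an ordinary differential equation with an invertible Gram matrix, and (7) holds with equality. Since $\mathcal R(v)$ is at most quadratic in $v$, we have $|\dot{\mathcal E}|\le C_n(1+\mathcal E)$. Solutions are therefore global, and depend continuously on the data and the stroke. For the initial value problem we choose $v^n(0)\to u_0-z(0)$ in $L^2$.

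*The moments determine the field.* Put $m_j(A,v)=\int\rho\,v\cdot f_j(A)$. Suppose that all these vanish for some $v\in\mathcal V(A)$. The moments with $j\ge7$ show that $v=\nabla p$ in the fluid, with $p$ harmonic. Since $v\in L^6$ and $v$ has no flux through large spheres, we may take $p$ to decay like $|y|^{-2}$.

By Green's formula, $\int\rho v\cdot f$ then depends only on $\xi_f$, for $f\in\mathcal V(A)$. It vanishes for $f_1,\dots,f_6$, and hence for $f=v$. So $v=0$.

It follows that for each ball $O$ and each $\epsilon>0$ there is $l$ such that
$$\|v-v'\|^2_{L^2(O)}\le\epsilon\big(\|\nabla v\|^2+\|\nabla v'\|^2\big)+l\sum_{j\le l}|m_j(A,v)-m_j(A',v')|^2\tag{33}$$
whenever $v\in\mathcal V(A)$, $v'\in\mathcal V(A')$ and $|A-A'|\le1/l$. Otherwise, normalize a sequence of counterexamples by $\|\nabla v\|^2+\|\nabla v'\|^2=1$. Rellich's theorem gives two distinct limits in the same space $\mathcal V(A)$ with equal moments, which is impossible.

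*The limit.* Suppose that, on a bounded time interval, the strokes converge in $C^2$ and $\int\|\nabla v^n\|^2dt$ is bounded. By (6), each $m_j(A^n,v^n)$ is bounded in $W^{1,1}$. Along a subsequence, all these moments converge in $L^2$ in time. By (33), $v^n$ then converges strongly in $L^2_tL^2_{\rm loc}$. The gradients converge weakly in $L^2$, the velocities $\xi^n$ converge in $L^2$, and the poses converge uniformly.

The liftings and test fields have bounded support, and the densities converge boundedly almost everywhere. So every term of (6), and $\mathcal R(v^n)$, passes to the limit. Lower semicontinuity gives (7). If the energies are bounded and the initial data converge, the limit is a weak solution on $[0,T]$. If the approximations are periodic, it is a periodic weak solution.

## REFERENCES

[1] S. Kadam, S. Gajbhiye and R. N. Banavar, A geometric approach to the dynamics of flapping wing micro aerial vehicles: Modelling and reduction, arXiv:1511.00799, 2015.

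[2] X. Deng, L. Schenato and S. S. Sastry, Flapping flight for biomimetic robotic insects: Part II, flight control design, IEEE Transactions on Robotics, vol. 22, 2006.

[3] H. E. Taha, M. R. Hajj and A. H. Nayfeh, Flight dynamics and control of flapping-wing MAVs: a review, Nonlinear Dynamics, vol. 70, 2012.

[4] A. Shapere and F. Wilczek, Geometry of self-propulsion at low Reynolds number, Journal of Fluid Mechanics, vol. 198, 1989.

[5] S. D. Kelly and R. M. Murray, Geometric phases and robotic locomotion, Journal of Robotic Systems, vol. 12, 1995.

[6] T. Chambrion and A. Munnier, Generic controllability of 3D swimmers in a perfect fluid, arXiv:1103.5163, 2011.

[7] J. Lohéac and A. Munnier, Controllability of 3D low Reynolds number swimmers, ESAIM: Control, Optimisation and Calculus of Variations, vol. 20, 2014.

[8] G. P. Galdi, On the steady self-propelled motion of a body in a viscous incompressible fluid, Archive for Rational Mechanics and Analysis, vol. 148, 1999.

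[9] Š. Nečasová, T. Takahashi and M. Tucsnak, Weak solutions for the motion of a self-propelled deformable structure in a viscous incompressible fluid, Acta Applicandae Mathematicae, vol. 116, 2011.

[10] G. P. Galdi, B. Muha and A. Radošević, On self-propulsion by oscillations in a viscous liquid, arXiv:2502.10009, 2025.

[11] X. Cheng and M. Sun, Very small insects use novel wing flapping and drag principle to generate the weight-supporting vertical force, arXiv:1807.05629, 2018.

[12] S. E. Farisenkov et al., Novel flight style and light wings boost flight performance of tiny beetles, Nature, vol. 602, 2022.

[13] J. Gray and G. J. Hancock, The propulsion of sea-urchin spermatozoa, Journal of Experimental Biology, vol. 32, 1955.

[14] R. M. Höfer, C. Prange and F. Sueur, Motion of several slender rigid filaments in a Stokes flow, arXiv:2106.03447, 2021.

[15] G. Allaire, Homogenization of the Navier–Stokes equations in open sets perforated with tiny holes I, Archive for Rational Mechanics and Analysis, vol. 113, 1991.

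[16] T. Kato, Remarks on zero viscosity limit for nonstationary Navier–Stokes flows with boundary, in Seminar on Nonlinear Partial Differential Equations, Springer, 1984.

[17] F. Sueur, A Kato type theorem for the inviscid limit of the Navier–Stokes equations with a moving rigid body, Communications in Mathematical Physics, vol. 316, 2012.

[18] G. P. Galdi, An Introduction to the Mathematical Theory of the Navier–Stokes Equations: Steady-State Problems, 2nd ed., Springer, 2011.

[19] G. P. Galdi and A. L. Silvestre, Existence of time-periodic solutions to the Navier–Stokes equations around a moving body, Pacific Journal of Mathematics, vol. 223, 2006.

[20] F. Bullo and R. M. Murray, Tracking for fully actuated mechanical systems: a geometric framework, Automatica, vol. 35, 1999.
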